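# ON THE SPECTRA OF SUMS OF ORTHOGONAL PROJECTIONS: EXPLICIT INEQUALITIES THAT DETERMINE THE LEAST NUMBER OF TERMS UP TO AN ADDITIVE CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bjørstad and Mandel showed that, apart from 0, 1 and 2, the spectrum of a sum of two orthogonal projections consists of pairs $1\pm\mu$. For every $n\ge2$, we give explicit linear inequalities between the eigenvalues above and below 1 that hold for any sum of $n$ projections. Conversely, an injective positive operator $S$ on a separable Hilbert space that satisfies them is a sum of $n+2$ projections if the dimension is finite, of $n+3$ if $S-I$ is compact, and of $n+6$ in general. If $S-I$ is compact and the multiplicity of the eigenvalue 1 may be increased, $n+1$ projections suffice. For $n\ge3$, the numbers $n+1$ and $n+2$ cannot be lowered.

**AMS(MOS):** 15A42, 47B15, 65N55

**Keywords:** Orthogonal Projections, Eigenvalue Inequalities, Additive Schwarz Method.

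## 1. Introduction.

The operator that governs an additive domain decomposition method is a sum of orthogonal projections, so it is natural to ask which spectra such sums can have. For two subspaces spanning the space, Bjørstad and Mandel [1, Theorem 4.8 and Corollary 4.9] gave the answer. Besides 1 and 2, the spectrum consists of pairs $1\pm\mu$, with $\mu^2$ in the spectrum of the product. For more subspaces, they estimated only the ends of the spectrum. The link with the product is special to two subspaces, since repeating a subspace changes the sum but not the product. We show that the pairing has a counterpart for any number of subspaces.

Fillmore [7] characterized the matrices that are sums of an unspecified number of projections. For a given number and given ranks, the matrix problem is a case of Horn's problem, solved by Klyachko and by Knutson and Tao; see [8]. That answer is exact, but its inequalities are defined by recursion on the dimension. Kruglyak, Rabanovich and Samoilenko [11] found all scalar operators that are sums of $n$ projections. For operators in infinite dimension, Choi and Wu [5] and Halpern, Kaftal, Ng and Zhang [9] gave some necessary and some sufficient conditions for being a finite sum. Further necessary conditions come from spectral bounds for the chromatic number of a graph [3, 6, 10].

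The inequalities given here are explicit and independent of the dimension. For each $n$, they can be tested on $N$ nonzero entries of two eigenvalue lists in $O(N^2)$ operations. They are not an exact criterion for a given $n\ge3$. They do determine the least number of projections within 2 for matrices, and within 6 for bounded operators on a separable space.

Section 2 restates the problem in terms of block operators. Section 3 introduces the inequalities and proves their necessity. The converse is proved in Section 4 for matrices and in Section 5 for operators, and Theorem 5.5 collects the results. Section 6 returns to additive methods.

## 2. Additive algorithms and block operators with zero diagonal.

All Hilbert spaces are separable, and real or complex. Operators are bounded, and projections are orthogonal and may be zero. The additive method for closed subspaces $V_1,\dots,V_n$ of $H$ leads to the operator $S=\sum_iP_{V_i}$. We may assume that the subspaces span $H$, so that $S$ is injective. Let
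$$J:V_1\times\dots\times V_n\to H,\qquad J(v_1,\dots,v_n)=\sum_i v_i .$$
We call $d=\dim\ker J\in\{0,1,\dots,\infty\}$ the *redundancy*, and put
$$G_d=(S-I)\oplus(-I_d).$$

Let $G$ be self-adjoint. The *value* of a unit vector $x$ is $(Gx,x)$. A subspace is *isotropic* if the compression of $G$ to it is zero. We call $G$ *$n$-partite* if its space is an orthogonal sum of $n$ isotropic subspaces $K_1,\dots,K_n$, and we denote their projections by $E_1,\dots,E_n$. Direct sums of $n$-partite operators are $n$-partite.

The following reduction is well known; cf. [5] and the proof of [1, Theorem 3.1].

**LEMMA 2.1.** *An injective positive operator $S$ is a sum of $n$ projections with redundancy $d$ if and only if $G_d$ is $n$-partite. The ranks of the projections correspond to the dimensions of the $K_i$.*

*Proof.* We have $JJ^*=S$, so $J^*J$ is unitarily equivalent to $S\oplus0_d$, and the diagonal blocks of $J^*J$ are identities. Conversely, let $J=(S^{1/2},0)$. Then $J^*J=I+G_d$, so $J$ is isometric on each $K_i$. The operators $JE_iJ^*$ are therefore projections, and their sum is $S$. ∎

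Adding a kernel to $G_d$ corresponds to replacing $S$ by $S\oplus I$. Our constructions use three elementary devices.

*Rotation.* Two orthonormal vectors with values $\xi,\eta$ can be rotated in their span to have values $\zeta$ and $\xi+\eta-\zeta$, for any $\zeta$ between $\xi$ and $\eta$.

*Pairing.* If a compression of $G$ has the form $R\oplus(-R)$, its space splits into the isotropic subspaces $\{(x,x)\}$ and $\{(x,-x)\}$.

*Coloring.* Let the space be an orthogonal sum of reducing subspaces, called *groups*, and also an orthogonal sum of isotropic subspaces, each given one of $n$ colors. If no two subspaces of the same color have nonzero components in the same group, then $G$ is $n$-partite.

## 3. The spectra of sums of projections.

For self-adjoint $G$, let $a_j$ be the supremum of the $c\ge0$ for which the spectral subspace of $(c,\infty)$ has dimension at least $j$, or zero if there is no such $c$. Let $b_j$ be the same number for $-G$. For compact $G$, the lists $a$ and $b$ are the positive eigenvalues and the moduli of the negative ones, in decreasing order and continued by zeros if necessary. Write
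$$A(m)=a_1+\dots+a_m,\qquad B(m)=b_1+\dots+b_m .$$
By Ky Fan's principle, the trace $\operatorname{tr}_XG$ of the compression to a subspace $X$ of dimension at most $m$ lies in $[-B(m),A(m)]$.

Let $k\ge1$ be an integer. We say that $G$, or a pair of nonincreasing nonnegative lists $a,b$, satisfies **condition $(C_k)$** if
$$\sum_{r=1}^s a_{r+kt_r}\ \le\ \sum_{r=1}^s\sum_{l=1}^k b_{k(r-1)+t_r+l}\tag{3.1}$$
for all $s\ge1$ and all integers $0\le t_1\le\dots\le t_s$, and the same holds with $a$ and $b$ exchanged.

Condition $(C_1)$ says that $a=b$. For compact $S-I$, this is the pairing $1\pm\mu$ of [1], with the eigenvalue 2 matched against the redundancy. The case $s=1$, $t_1=0$ is Hoffman's inequality [10]. The other cases with $s=1$ are closely related to bounds of Haemers [3, §3.6] and of Elphick and Wocjan [6].

It is convenient to restate (3.1) in terms of finite words in two letters $\mathsf a,\mathsf b$. After $s$ letters $\mathsf a$ and $t$ letters $\mathsf b$, the *position* is
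$$(i,j)=(s+kt,\ t+ks).$$
The letter that leads to this position *collects* $a_i$ if it is $\mathsf a$, and $b_j$ if it is $\mathsf b$. Thus each letter takes the next entry of its own list and skips $k$ entries of the other. The *gain* $g_k(w)$ is the sum of the entries collected by the word $w$. Taking for $t_r$ the number of letters $\mathsf b$ before the $r$th letter $\mathsf a$, we see that $(C_k)$ is equivalent to
$$g_k(w)\le\min\{A(i),B(j)\}\quad\text{for every word $w$, where $(i,j)$ is its final position.}\tag{3.2}$$

Under $(C_k)$, if $a$ has $p<\infty$ nonzero entries, then $b$ has at most $kp$, since $b_{1+kp}\le a_{p+1}+\dots+a_{p+k}$. For finite lists, $(C_k)$ is equivalent to
$$\sum_j a_j=\sum_j b_j=T,\qquad g_k(w)\le T\ \text{ for all }w.\tag{3.3}$$
Indeed, (3.2) follows from (3.3) by appending many equal letters to $w$.

**THEOREM 3.1.** *An $n$-partite operator, $n\ge2$, satisfies $(C_{n-1})$.*

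*Proof.* Put $k=n-1$, fix $0<\theta<1$, and go through the letters of a word $w$. We choose a unit vector $x$ for each letter $\mathsf a$, and $y$ for each letter $\mathsf b$, that collects a nonzero entry.

If the letter collects $a_i>0$, choose $x$ in the spectral subspace of $(\theta a_i,\infty)$, orthogonal to all earlier $x$ and to $E_1y,\dots,E_ky$ for all earlier $y$. These are at most $i-1$ conditions, so $x$ exists. Since $x\perp y$, also $x\perp E_ny$. Choose the vectors $y$ in the same way for $-G$.

Let $X$ and $Y$ be the spans of the two families. The space $\tilde X=\sum_lE_lX$ contains $X$, is orthogonal to $Y$, has dimension at most $n\dim X$, and satisfies $\operatorname{tr}_{\tilde X}G=0$. If $(i,j)$ is the final position, then $Z=(\tilde X\ominus X)\oplus Y$ has dimension at most $j$. Hence
$$\theta g_k(w)\le\operatorname{tr}_XG-\operatorname{tr}_YG=-\operatorname{tr}_ZG\le B(j).$$
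Let $\theta\to1$. The bound by $A(i)$ is symmetric. ∎

We need three properties of the condition. Given $T>0$ not exceeding some $A(m)$, the *truncation at level $T$* is the pair of finite lists $a',b'$ with partial sums $A'=\min\{A,T\}$ and $B'=\min\{B,T\}$.

**LEMMA 3.2.** *Truncation preserves $(C_k)$.*

*Proof.* We prove (3.2) for the truncated gain $g'$ by induction on the length of $w$. Let the last letter be $\mathsf a$, say. Then $g'\le A'(i-1)+a_i'=A'(i)\le T$. Also $g'\le g_k(w)\le B(j)$, so $g'\le B'(j)$. ∎

The next lemma is the key to the converse. Splitting along an equality is familiar from Horn's problem [8]. The point here is that our much smaller family of inequalities is inherited by both parts.

**LEMMA 3.3.** *Let $a_1,\dots,a_p$ and $b_1,\dots,b_q$ satisfy (3.3). Let a word of gain $T$ collect the entries indexed by $M\subset\{1,\dots,p\}$ and $N\subset\{1,\dots,q\}$. Then both pairs of sublists $(a_M,b_{N^c})$ and $(a_{M^c},b_N)$ satisfy $(C_k)$.*

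*Proof.* For any index sets $M,N$, let $\phi=|M\cap[1,x]|$ and $\psi=|N\cap[1,y]|$. Call $(M,N)$ *admissible* if, for all integers $0\le x\le p$ and $0\le y\le q$,
$$x-\phi\ge k\psi\quad\text{or}\quad y-\psi\ge k\phi .\tag{3.4}$$
The sets collected by a word are admissible. This is trivial if $\phi\psi=0$, and otherwise follows by considering whichever comes later, the $\phi$th letter $\mathsf a$ or the $\psi$th letter $\mathsf b$.

Conversely, let $M=\{x_1<x_2<\cdots\}$ and $N=\{y_1<y_2<\cdots\}$ be admissible. Build a word backwards from the counts $(|M|,|N|)$. At counts $(s,t)$, take the last letter to be $\mathsf a$ if $s\ge1$ and $x_s\ge s+kt$. Otherwise $t\ge1$ and $y_t\ge t+ks$, and we take $\mathsf b$. This word gains at least the sum $a(M)+b(N)$ of the indexed entries. Hence $a(M)+b(N)\le T$ for all admissible pairs.

Now let $M,N$ be as in the statement, so that $a(M)=b(N^c)$. Let a word applied to $(a_M,b_{N^c})$ collect $M'\subset M$ and $N'\subset N^c$, with counting functions $\phi',\psi'$. Admissibility within the sublists means that
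$$\phi-\phi'\ge k\psi'\quad\text{or}\quad y-\psi-\psi'\ge k\phi'.$$
If the second alternative fails, the first gives $y-\psi<k\phi'+\psi'\le k\phi$. Then (3.4) gives $x-\phi\ge k\psi$, and so $x-\phi'\ge k(\psi+\psi')$. Thus $(M',N\cup N')$ is admissible, and
$$a(M')+b(N')\le T-b(N)=a(M).$$
This is (3.3) for the first pair of sublists. The second is symmetric. ∎

**LEMMA 3.4.** *Let lists with exactly $p\ge1$ and $q\ge1$ nonzero entries satisfy $(C_k)$. Then all sufficiently close lists with equal sums and with at most $p+1$ and $q+1$ nonzero entries satisfy $(C_{k+1})$.*

*Proof.* We have $g_{k+1}\le g_k\le T$. Only finitely many linear forms occur, so it suffices to consider words with $g_{k+1}(w)=T$ for the given lists.

Suppose such a word collects nonzero entries from both lists. Cut it after the last nonzero entry, say $b_{t+(k+1)s}$ with $s\ge1$, and append $\mathsf b$. The new word has $g_k\ge T+b_{t+1+ks}>T$, which is impossible.

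So $w$ collects all nonzero entries of one list, say $a$, and begins with $p$ letters $\mathsf a$. Every index it collects in $b$ is at least $(k+1)p+1\ge q+2$. On the perturbed lists, its gain is therefore at most the sum of the first list. ∎

## 4. The finite dimensional case.

We use the following consequence of the solution of Horn's problem [8, Theorems 1 and 3]. The triples of decreasingly ordered spectra of $N\times N$ Hermitian matrices $X$, $Y$, $X+Y$ form a convex set, and real symmetric matrices give the same set. Applying this to partial sums shows that the ordered spectra of sums of $n$ matrices with prescribed spectra form a convex set.

The balancing of ranks in the next proof rests on the two-subspace theory. It was used for tight fusion frames in [2].

**LEMMA 4.1.** *The ordered spectra of the $n$-partite $N\times N$ matrices form a convex set.*

*Proof.* If $\dim K_i>\dim K_j+1$, there is a unit vector $x\in K_i$ with $E_jGx=0$. Moving $x$ from $K_i$ to $K_j$ keeps both spaces isotropic. We may thus assume that the dimensions are fixed numbers $r_1,\dots,r_n$ with sum $N$, differing by at most one.

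After a common scaling, we may also assume $\|G\|<1$. By Lemma 2.1, $G$ is $n$-partite with these dimensions exactly when $I+G$ is a sum of projections of ranks $r_1,\dots,r_n$. The ordered spectra of such sums form a convex set. ∎

Next we treat two eigenvalues. The construction is a chain of rotations in the spirit of [4]. Part (i) also follows, in substance, from [11].

**LEMMA 4.2.** *Let $G=\alpha I_p\oplus(-\beta I_q)$, where $p\alpha=q\beta$ and $0<\beta\le\alpha\le k\beta$. Then*

*(i) $G$ is $(k+3)$-partite;*

*(ii) $G\oplus0$ is $(k+2)$-partite for a suitable finite dimensional kernel.*

*Proof.* For $k=1$, use pairing. Let $k\ge2$. Let $r_m\in[0,\beta)$ be the remainder of $m\alpha$ modulo $\beta$, so $r_0=r_p=0$. With $l_m=\beta-r_{m-1}$, we have
$$\alpha=l_m+(c_m-1)\beta+r_m,\qquad m=1,\dots,p,$$
for integers $1\le c_m\le k$ with sum $q$.

(i) Form group $m$ from one eigenvector for $\alpha$ and $c_m$ eigenvectors for $-\beta$. Rotating the positive vector with $c_m-1$ of the others in turn produces $c_m-1$ vectors of value zero and one of value $l_m+r_m$. A last rotation produces the values $-r_{m-1}$ and $r_m$.

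Pair the vector of value $r_m$ with the vector of value $-r_m$ in the next group. Use colors 1, 2 for even $m$ and 3, 4 for odd $m$. For $m=0$ and $m=p$ there is a single vector, already isotropic, which is colored by the same rule. The other vectors of each group receive distinct colors among $5,\dots,k+3$.

(ii) Now form two groups for each $m$. The first has one eigenvector for $\alpha$ and $c_m-1$ for $-\beta$, together with a kernel vector if $c_m=1$. Rotate it to the values $l_m,r_m$ and at most $k-2$ zeros. The second has one eigenvector for $-\beta$ and one kernel vector. Rotate it to the values $-r_{m-1},-l_m$.

Pair $l_m$ with $-l_m$ in colors 1, 2, and $r_m$ with $-r_m$ in colors 3, 4. The two end vectors receive color 3, and the remaining zeros receive colors $5,\dots,k+2$. ∎

**THEOREM 4.3.** *If a Hermitian matrix $G$ satisfies $(C_k)$, then $G$ is $(k+3)$-partite, and $G\oplus0$ is $(k+2)$-partite for a suitable finite dimensional kernel.*

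*Proof.* We may assume $G\ne0$ and $T=1$. Let $\Pi$ be the polytope of pairs of nonincreasing nonnegative lists of lengths $p,q$ that satisfy (3.3). We prove both conclusions for $\operatorname{diag}(a,-b)$, for all $(a,b)\in\Pi$, by induction on $p+q$. By Lemma 4.1, each conclusion defines a convex set; for the second, use a common kernel dimension. It therefore suffices to treat a vertex of $\Pi$.

If $a_p=0$ or $b_q=0$, delete that entry and use induction. If a word of gain 1 collects nonzero entries from both lists, Lemma 3.3 splits the matrix into a direct sum of two smaller matrices satisfying $(C_k)$, and induction applies again.

In the remaining case, the inequalities involving both lists are strict. Those involving only one list are redundant. Near the vertex, $\Pi$ thus coincides with the product of the two simplices of nonincreasing nonnegative lists with sum 1. The only vertex of this product with $a_p,b_q>0$ is $a_j=1/p$, $b_j=1/q$. Since $q\le kp$ and $p\le kq$, Lemma 4.2 applies to the matrix or to its negative. ∎

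Neither number can be improved.

**PROPOSITION 4.4.** *Let $n\ge3$, $\dim H=n+1$, and $S=(n-\frac1{n+1})I$. Then $G_d$ satisfies $(C_{n-1})$ for $d=n^2-2$. However, $S$ is not a sum of $n+1$ projections, and no $S\oplus I$ is a sum of $n$ projections.*

*Proof.* Put $k=n-1$, $p=n+1$ and $\alpha=k-1/p$. The lists consist of $p$ entries $\alpha$ and $d=kp-1$ entries 1. They are a truncation of the infinite constant lists, which obviously satisfy $(C_k)$.

If $S$ were a sum of $n+1$ projections, the complementary projections would sum to $(1+1/p)I$, with redundancy 1. Theorem 3.1 would give $1\le n/p$, which is false.

If $S\oplus I$ were a sum of $n$ projections, (3.3) would force the same $d$, and $G=G_d\oplus0$ would be $n$-partite. Let $H_\pm$ be the positive and negative eigenspaces, and $Q$ the projection onto $H_-$. By dimension, the map $(x_1,\dots,x_k)\mapsto\sum_lQE_lx_l$ from $H_+^k$ to $H_-$ annihilates a nonzero element. Choose $X\subset H_+$ of dimension $k$ containing its components, and let $\tilde X=\sum_{l\le n}E_lX$. Since $QX=0$, we have $\dim Q\tilde X\le k^2-1$. Hence $0=\operatorname{tr}_{\tilde X}G\ge k\alpha-(k^2-1)>0$, a contradiction. ∎

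## 5. The infinite dimensional case.

We begin with a limit argument based on Naimark's dilation. Here $0_\infty$ is the zero operator on an infinite dimensional space.

**LEMMA 5.1.** *Let $G$ be compact, and let its lists be uniform limits of finite lists satisfying $(C_k)$. Then $G\oplus0_\infty$ is $(k+2)$-partite.*

*Proof.* We may assume that $G$ has an infinite dimensional kernel. By Theorem 4.3, $G$ is a norm limit of $(k+2)$-partite operators, with projections $E_i^{(N)}$. Along a subsequence, $E_i^{(N)}\to F_i$ weakly, where $F_i\ge0$ and $\sum F_i=I$. Compactness of $G$ gives $F_iGF_i=0$, hence $F_i^{1/2}GF_i^{1/2}=0$.

The map $Vx=(F_i^{1/2}x)_i$ is an isometry. So $VGV^*$, whose diagonal blocks vanish, is unitarily equivalent to $G$ with a kernel added. ∎

To avoid adding a kernel, we create one inside the given space, at the price of one color and an increase of $k$ by one.

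**THEOREM 5.2.** *If $G$ is compact and satisfies $(C_k)$, then $G\oplus0_\infty$ is $(k+2)$-partite and $G$ is $(k+4)$-partite.*

*Proof.* The first statement follows from Lemmas 3.2 and 5.1. For the second, Theorem 4.3 lets us assume that all $a_j,b_j$ are positive.

*Step 1: creating a kernel.* Choose indices $u_m,y_m,x_m$ successively for $m=1,2,\dots$, with $x_{m-1}<u_m<x_m$ and $y_{m-1}<y_m$, such that
$$u_m\ge m+k(k+1)(m+1),\qquad a_{x_m}<b_{y_m}<a_{u_m}-a_{u_m+1},$$
$$b_{y_m}\le2^{-m}\eta_m,\qquad\text{where }\ \eta_m=\min\{a_{(k+1)u_m},\,b_{(k+1)u_m}\}.$$
This is possible because both lists tend to zero.

Write $b_{y_m}^2=\theta a_{u_m}^2+(1-\theta)a_{x_m}^2$ with $0<\theta<1$. In the span of the eigenvectors for $a_{u_m},a_{x_m},-b_{y_m}$, let $z_m$ have squared coordinates $\theta/a_{u_m}$, $(1-\theta)/a_{x_m}$, $1/b_{y_m}$. Then
$$(Gz_m,z_m)=(G^3z_m,z_m)=0.$$
The closed span $W$ of the vectors $Gz_m$ is therefore isotropic, and the compression $G'$ of $G$ to $W^\perp$ annihilates every $z_m$. Comparing traces in each three dimensional space, we find the lists of $G'$: for each $m$, delete $a_{x_m}$ and $b_{y_m}$, and lower $a_{u_m}$ by $b_{y_m}-a_{x_m}$. The order of the entries is preserved.

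It suffices to show that $G'$ is $(k+3)$-partite. Fix $M$, and truncate $a,b$ at a level $T$ so high that all entries with index up to $1+\max\{x_M,y_M,(k+1)u_M\}$ are unchanged. Then carry out the first $M$ modifications. The resulting lists have the common sum $T-\sum_{m\le M}b_{y_m}$ and tend uniformly to those of $G'$ as $M\to\infty$. By Lemma 5.1, we need only show that they satisfy $(C_{k+1})$.

*Step 2: the modified lists.* Let $w$ be a word with gain $g'$ on the modified lists, for the parameter $k+1$. We may extend $w$ until it passes the ends of both lists. We shall insert letters to obtain a word $\tilde w$ whose gain on the unmodified truncated lists satisfies
$$g_k(\tilde w)\ge g'+\sum_{m\le M}b_{y_m}.\tag{5.1}$$
Since $g_k(\tilde w)\le T$, this will finish the proof. Below, $s$ and $t$ always count the letters of $w$ only.

Let $\tau_m$ be the number of letters after which the first coordinate of the position first reaches or passes the $m$th lowered entry. That entry has index $u_m-m+1$, so $k(m+1)\le\tau_m\le u_m$. Put $\tau_0=0$, and let $h\le M$ be the largest index such that the first $\tau_h$ letters are equal.

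Suppose that $w$ begins with $\mathsf a$. For each $m\le h$, insert a letter $\mathsf a$ just before the first letter after which $s+(k+1)t>x_m-m$, and assign to it the entry $a_{x_m}$. Assign to every old letter the unmodified version of the entry it collected. Compare the index that a letter now collects, with parameter $k$, with the index assigned to it.

- The $m$th inserted letter collects the index $s+m+kt\le x_m-t$.
- An old $\mathsf a$ preceded by $e$ inserted letters collects the index $s+e+kt$. Its assigned index is at least $s+(k+1)t+e$.
- An old $\mathsf b$ collects an index at most $t+k(s+h)$. Its assigned index is at least $t+(k+1)s$.

So each $\mathsf a$ has a margin of at least $t$ indices, and each $\mathsf b$ a margin of at least $s-kh$. Once a $\mathsf b$ has occurred, $s\ge\max\{1,\tau_h\}$, and hence $s-kh\ge1$. Every letter therefore collects at least its assigned entry. Since $w$ collects the first $h$ lowered entries, the assigned entries sum to at least $g'+\sum_{m\le h}b_{y_m}$.

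If $h=M$, this gives (5.1). Otherwise, after letter number $\tau_{h+1}$, both $t$ and $s-kh$ are at least 1, and their sum is at least $2k$. At that place insert $\mathsf b$ if $t\ge k$, and $\mathsf a$ otherwise. The later indices grow by no more than their margins. The new letter collects an index at most $(k+1)\tau_{h+1}$, so it gains at least $\eta_{h+1}\ge\sum_{m>h}b_{y_m}$. This gives (5.1).

If $w$ begins with $\mathsf b$, insert letters $\mathsf b$ for the deleted entries $b_{y_1},\dots,b_{y_h}$ instead. The assigned entries again sum to at least $g'+\sum_{m\le h}b_{y_m}$. The margins and the final insertion are as above, with the two letters exchanged. ∎

For noncompact operators we need rotations with operator entries.

**LEMMA 5.3.** *Let $y<x$ and $\eta>0$. There is $\delta_0>0$ with the following property. If $X,Y,L$ are self-adjoint operators on one space, with*
$$\|X-xI\|,\ \|Y-yI\|\le\delta\le\delta_0,\qquad (y+\eta)I\le L\le(x-\eta)I,$$
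*then $X\oplus Y$ is unitarily equivalent to a block operator with diagonal blocks $L$ and $R$, where $\|L+R-(x+y)I\|\le2\delta$.*

*Proof.* For $0\le C\le I$, consider the unitary operator
$$U=\begin{pmatrix}C^{1/2}&-(I-C)^{1/2}\\(I-C)^{1/2}&C^{1/2}\end{pmatrix}.$$
The diagonal blocks of $U^*(X\oplus Y)U$ are
$$yI+(x-y)C+D_1(C),\qquad xI-(x-y)C+D_2(C),$$
with $\|D_i(C)\|\le\delta$. Put $\theta=\eta/(2(x-y))$. On the set $\theta I\le C\le(1-\theta)I$ the square roots are Lipschitz, so $D_1$ has Lipschitz constant $O(\delta)$. For small $\delta$, the map $C\mapsto(L-yI-D_1(C))/(x-y)$ is a contraction of this set into itself. Take its fixed point. ∎

**THEOREM 5.4.** *If $G$ is not compact and satisfies $(C_k)$, then $G$ is $(k+7)$-partite.*

*Proof.* Let $\alpha=\lim a_j$ and $\beta=\lim b_j$. By (3.1), $\alpha\le k\beta$ and $\beta\le k\alpha$. Thus both are positive, and $\alpha,-\beta$ are the ends of the essential spectrum. We may assume $\alpha\ge\beta$.

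Take a large $p$ and the largest $q$ with $B(q)<A(p)$. Then replace $p$ by the least index with $A(p)>B(q)$. The number $\theta=A(p)-B(q)$ satisfies $0<\theta\le\min\{a_p,b_{q+1}\}$. Starting high enough, we have $a_p\le\alpha+\beta/2$ and $b_q\le3\beta/2$.

Let $K_0$ be spanned by orthonormal eigenvectors for those of $a_1,\dots,a_p,-b_1,\dots,-b_q$ that lie outside $[-\beta,\alpha]$. On $K_0^\perp$, the spectrum lies in $\Delta=[-3\beta/2,\ \alpha+\beta/2]$.

*Step 1: creating eigenvectors.* Choose mutually orthogonal nonzero reducing subspaces $K_m^\pm\subset K_0^\perp$ on which the norms of $G-\alpha I$ and $G+\beta I$, respectively, tend to zero. For unit vectors $v_m^\pm\in K_m^\pm$, put
$$x=v_m^+\cos\tau+v_m^-\sin\tau,\qquad w=Gx-(Gx,x)x,\qquad h_m(\tau)=(Gw,w).$$
For large $m$ we have $h_m(0)\ge0\ge h_m(\pi/2)$, and
$$\lim_m h_m(\tau)=(\alpha+\beta)^2\sin^2\tau\cos^2\tau\,(\alpha\sin^2\tau-\beta\cos^2\tau).$$
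Hence, for large $m$, there are zeros $\tau_m$ of $h_m$ that tend to $0$ along even $m$ and to $\pi/2$ along odd $m$.

The corresponding vectors $w$ span a closed isotropic subspace $W$. The corresponding vectors $x$ are eigenvectors of the compression $G'$ to $W^\perp$, with eigenvalues tending to $\alpha$ and to $-\beta$. It remains to show that $G'$ is $(k+6)$-partite.

From these eigenvectors we can form countably many orthogonal reducing subspaces, of any prescribed dimensions, on which $G'$ is within any prescribed tolerances of $\alpha I$ or $-\beta I$. We call them positive and negative *cells*.

*Step 2: chains.* Let $|r_0|<\beta$. Choose $\varepsilon=\varepsilon(r_0)>0$ and a half-open interval $\Lambda\subset(-\beta+3\varepsilon,\beta-3\varepsilon)$ of length $\beta$ containing $r_0$. Define integers $c_m$ by
$$r_m=r_{m-1}+\alpha-c_m\beta\in\Lambda,\qquad m\ge1 .$$
Then $1\le c_m\le k$. Let $R_0$ be any self-adjoint operator within $\varepsilon$ of $r_0I$. Form group $m$ from one positive and $c_m$ negative cells, all of the dimension of the space of $R_0$.

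Applying Lemma 5.3 with $L=0$ a total of $c_m-1$ times leaves a diagonal block close to $(\beta+r_m-r_{m-1})I$. Apply the lemma to this block and the last cell, with $L=-R_{m-1}$. This is allowed, with $\eta=\varepsilon$, as long as $\|R_{m-1}-r_{m-1}I\|\le2\varepsilon$. The group then has diagonal blocks
$$-R_{m-1},\ R_m,\ 0,\dots,0,$$
with at most $k-1$ zeros. Choose the tolerances so that the distance from $R_m$ to $r_mI$ exceeds the preceding one by at most $2^{-m}\varepsilon$. The construction then continues indefinitely. The tolerances depend on $r_0$ but not on $R_0$. We call these groups a *chain for $R_0$*.

*Step 3: heads.* A *head* is a reducing subspace with at most $k+4$ zero diagonal blocks and one further diagonal block $R_0$ that admits a chain. We split the space into finitely many heads and their chains.

For the first head, complete the basis of $K_0$ to $p+q+1$ eigenvectors, with eigenvalues as close as we wish to
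$$a_1,\dots,a_p,\ -b_1,\dots,-b_q,\ -\beta .$$
Rotate the $p$th vector with the last so that the values of the first $p+q$ vectors sum to zero. This is possible because the required value is close to $a_p-\theta\in[0,a_p)$. The compression to the span of these $p+q$ vectors is diagonal, and its lists are close to the truncation at level $B(q)$. By Lemmas 3.2 and 3.4 and Theorem 4.3, it is $(k+4)$-partite. The last vector has a value close to $\theta-\beta\in(-\beta,\beta)$, and so admits a chain.

On the complement of this head, the spectrum lies in $\Delta$. Consider a reducing subspace on which $G'$ is close to $\lambda I$, with $\lambda\in\Delta$. If $\lambda\le-\beta$, combine it with a positive cell by Lemma 5.3 with $L=0$. Then, as long as the scalar approximating the remaining block is at least $\beta$, combine that block with a negative cell in the same way. After at most $k$ steps in all, the scalar lies in $(-\beta,\beta)$. Thus there is $\delta(\lambda)>0$ such that every reducing subspace with $\|G'-\lambda I\|\le\delta(\lambda)$ can be completed to a head by sufficiently accurate cells.

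By compactness, partition $\Delta$ into finitely many intervals, each within $\delta(\lambda)$ of some $\lambda$, with $\alpha$ and $-\beta$ not among the endpoints. Take all cells, for heads and chains, from the two spectral subspaces whose intervals contain $\alpha$ and $-\beta$, leaving both infinite dimensional. The dimensions of the remaining spectral subspaces are then known before the cells are chosen. Each nonzero one is completed to a head and receives a chain.

*Step 4: coloring.* Pair each $R_m$ with $-R_m$ in the next group, using colors 1, 2 for even $m$ and 3, 4 for odd $m$. The zero blocks in the groups of a chain receive colors $5,\dots,k+3$. Those of a head receive colors $3,\dots,k+6$. Hence $G'$ is $(k+6)$-partite. ∎

With Lemma 2.1 and $k=n-1$, we obtain the main result.

**THEOREM 5.5.** *Let $S$ be a bounded, injective, positive operator on a separable real or complex Hilbert space $H$, and let $n\ge2$. If $S$ is a sum of $n$ projections with redundancy $d$, then $G_d$ satisfies $(C_{n-1})$.*

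*Conversely, if $G_d$ satisfies $(C_{n-1})$, then the following hold, each with redundancy $d$.*

*(i) If $S-I$ is compact, then $S\oplus I$ is a sum of $n+1$ projections, for an identity summand that is finite dimensional if $H$ is.*

*(ii) If $H$ is finite dimensional, then $S$ is a sum of $n+2$ projections.*

*(iii) If $S-I$ is compact, then $S$ is a sum of $n+3$ projections.*

*(iv) In all cases, $S$ is a sum of $n+6$ projections.*

By Proposition 4.4, (i) and (ii) are sharp for every $n\ge3$. We do not know the best constants in (iii) and (iv). For $n=2$ and compact $S-I$, pairing gives two projections, with no loss. For $n=2$ and noncompact $S-I$, the description in [1] is finer, since $(C_1)$ does not see the spectrum between the ends of the essential spectrum of $G_d$.

## 6. An application to additive Schwarz methods.

Let $H$ be finite dimensional. Suppose that the subspaces of an additive method can be divided into $n$ classes, with the subspaces in each class mutually orthogonal. Then $S$ is a sum of $n$ projections, and $d=\operatorname{tr}S-\dim H$ is determined by the spectrum.

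If the lists have $p$ and $q$ nonzero entries, the largest gain for given letter counts obeys
$$F(0,0)=0,\qquad F(s,t)=\max\{F(s-1,t)+a_{s+kt},\ F(s,t-1)+b_{t+ks}\},$$
where terms with a negative argument are omitted. Letters beyond the $p$th $\mathsf a$ or the $q$th $\mathsf b$ collect nothing, and deleting them cannot lower the gain. Thus $(C_k)$ is the single test $F(p,q)\le T$, which takes $O(pq)$ operations.

If $k$ is the least positive integer that passes the test and $S\ne I$, at least $k+1$ classes are needed. By Theorem 5.5(ii), some decomposition with $k+3$ classes has the same operator $S$. No lower bound that uses only the eigenvalues, and holds for all subspace decompositions, can therefore exceed this one by more than two.

The shifts $t_r$ in (3.1) are essential for this accuracy. For $k\ge2$, let $a$ consist of $2k^2$ followed by $2k^2-2k$ ones, and let $b$ consist of $2k-1$ entries $2k$. All unshifted inequalities $A(s)\le B(ks)$ and $B(s)\le A(ks)$ hold. Yet $b_{1+l}\le a_2+\dots+a_{l+1}$ fails for every $l\le2k-2$. After scaling, these lists belong to a positive definite $S$ that needs at least $2k$ projections, whereas the unshifted inequalities require no more than $k+1$.
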